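# Mixnets Without Public-Key Cryptography: Linear Cost from Shared Keys and One Honest Server

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymity systems that trust only one of many servers have had to choose between two costs. Mixnets, such as the one inside Vuvuzela, scale linearly with the number of clients but rely on public-key cryptography. DC-nets need only shared symmetric keys, but their total work is quadratic.

We show that this choice is unnecessary. Assuming one-way functions and a pre-shared key between each client and each server, we construct a linear-cost mixnet for any number of servers. Each client sends one message and receives one reply. Privacy holds against an active adversary that controls the network and statically corrupts all but one server and any number of clients. Corrupt servers can drop traffic, but corrupt clients alone cannot disrupt delivery. On top of this mixnet, users who share keys can converse with negligible leakage over any polynomial number of rounds. The server cost of these conversations grows as $n^{1+\gamma}$ for $n$ users and any constant $\gamma>0$.

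One-way functions are also necessary for scalable mixing. Without them, mixing $n$ messages of $\ell\ge 2\log n$ bits forces every client with a fixed sending schedule to upload $\Omega(n\ell)$ bits, even if the goal is only differential privacy.

## 1 Introduction

Vuvuzela [27] showed that a chain of servers, only one of which is honest, can hide who talks to whom among millions of users. Its dominant cost is a Diffie-Hellman operation for every message at every server. Its authors treat these operations as unavoidable, because a key that appeared twice would be something an adversary could track.

The rest of the literature points the same way. The scalable published designs we know of for this trust model all use public-key encryption or oblivious transfer somewhere [6, 12, 21, 22, 23]. Those that use only symmetric keys descend from DC-nets [7], and their servers do work proportional to the number of clients times the number of messages [9, 24]. With three or more servers, even the clients' messages are hard to shorten: the standard tool has keys of size about $\sqrt n$ [4]. This gap could have been inherent, since public-key cryptography cannot be built from symmetric primitives in a black-box way [17].

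This paper shows that, given shared keys, scalable mixing needs one-way functions and nothing more. Our mixnet moves the servers' *keys* through the shuffle along with the ciphertexts. While one server permutes the messages, each later server's keys undergo the same permutation and are refreshed at every step. The permuting server never learns the keys, and the later servers cannot follow the honest clients' messages. Such a step normally requires oblivious transfer. Here each client supplies the randomness that protects her own keys, so she need not trust any other client.

Active attacks are the main difficulty. A client who supplies bad randomness damages her neighbors' keys, so servers must be able to delete messages in the middle of a shuffle. A corrupt server can then use deletions to try to steer the shuffle. We prove that the surviving messages are well mixed however the deletions are chosen.

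Our contributions are:

- A linear-cost mixnet from one-way functions and pre-shared keys, for any number of servers. It tolerates disruptive clients, and it emulates a trusted mix, with replies and cover traffic, when all but one server are statically corrupted and malicious (Theorems 1 and 2).
- A conversation protocol over this mixnet, for users with pairwise keys. It has server cost $n^{1+\gamma}$, up to factors independent of $n$, and no privacy budget (Theorem 3).
- A converse: differentially private mixing of messages of $\ell\ge2\log n$ bits, in which even one client uploads $o(n\ell)$ bits on a fixed schedule, implies one-way functions (Theorem 4).

These results are asymptotic. We have not implemented the protocols.

## 2 Motivation and Goals

### 2.1 Motivation

Suppose Alice builds an onion from keys that she shares with the servers. After the first server shuffles, the second must know which key opens each onion, and that key identifies Alice. Registering keys under pseudonyms does not help. The adversary blocks Alice for one round and watches which pseudonym goes unused.

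Each server therefore needs a fresh key for every message, and the key must have two properties. If the server is honest, the key must be secret from all other servers. If the server is corrupt and an earlier one is honest, the key must be unlinkable to Alice. Alice does not know which case she is in.

### 2.2 Security goals

There are $n$ registered clients and a chain of $s\ge2$ servers. In each round, each participating client submits an $\ell$-bit *request*, and each server adds $\mu\ge0$ *cover requests* chosen by the application. The last server outputs the list of requests. An untrusted *host*, which may be the last server itself, supplies an $\ell$-bit reply to each.

We compare the protocol with an **ideal mix**, which runs each round as follows.

1. It collects the requests of the participating honest clients and the honest server's cover requests. The adversary learns who is participating.
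2. The adversary either aborts the round or names a set $S$ of these clients.
3. The adversary receives the requests of $S$ and all $\mu$ cover requests, in uniformly random order.
4. The adversary assigns a reply or $\bot$ to each entry, and may block any clients. Each unblocked client in $S$ receives what was assigned to her entry. All other clients receive $\bot$.

The adversary can thus isolate users, but it cannot remove the cover traffic.

**Definition 1.** *A protocol emulates the ideal mix if there is an efficient simulator, acting as the ideal mix's adversary, such that no efficient environment can distinguish the protocol from the simulation with non-negligible advantage. The environment controls the corrupt parties, the network and the host. It adaptively chooses each round's participants, requests and cover requests, and it sees the honest clients' outputs.*

### 2.3 Threat model

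The adversary corrupts any set of clients and all servers but one, which we call $h$. Any additional honest servers can be treated as corrupt. Corruptions are fixed in advance, and corrupt parties behave arbitrarily. Rounds are sequential.

Client $u$ and server $j$ share a key $K_{u,j}$. Client–server and server–server links are protected with separate pairwise symmetric keys. The system parameters include a public random string $R$.

The security parameter is $\kappa$. All sizes, and the number of rounds, are polynomial in $\kappa$. Efficient adversaries are polynomial-size circuits, and logarithms are base 2. One-way functions give pseudorandom generators [14], pseudorandom functions (PRFs) [13], and hence authenticated encryption $\mathrm{Enc}$ with $O(\kappa)$ additive overhead.

## 3 Mixing Protocol

### 3.1 Overview

Let $N$ be the least power of two with $N\ge2(n+s\mu)$, and let
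$$D=11(\kappa+3\log N)=O(\kappa).$$
Messages travel on $N$ *wires*, named by strings of $\log N$ bits. Every server holds a $\kappa$-bit *seed* for each wire. At the start of a round, client $u$ is on wire $u$, and server $j$'s seed there is $\mathrm{PRF}(K_{u,j},\text{round})$. All other seeds are zero.

A round has $s$ stages. In stage $j$, server $j$ is the *mixer* and the servers $i>j$ are *receivers*. The mixer opens each onion with its seed for that wire. It then passes the contents through $D$ layers of random two-wire switches, and updates the receivers' seeds at each switch.

### 3.2 A simple strawman switch

Expand a seed $\sigma$ into two pads $p_0(\sigma)$ and $p_1(\sigma)$. To let the mixer deliver a secret word $W$ to a receiver holding $\sigma$, the client picks a random bit $r$. She gives the mixer $r$ and the strings
$$q_{1-r}=p_{1-r}(\sigma),\qquad q_r=p_r(\sigma)\oplus W. \tag{1}$$
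In the strawman, $W$ is simply the next seed.

Consider a switch on wires $x_0<x_1$. For $a\in\{0,1\}$, the receiver holds a seed $\sigma^a$ on wire $x_a$, and the mixer holds $(r^a,q^a_0,q^a_1)$. The mixer picks a *swap bit* $w$, which moves the message on $x_a$ to $x_{a\oplus w}$. For $a,o\in\{0,1\}$, it sends
$$d_a=r^a\oplus a\oplus w,\qquad y_o=q^0_{o\oplus d_0}\oplus q^1_{o\oplus d_1}. \tag{2}$$
For each output wire $x_o$, the receiver computes
$$z_o=y_o\oplus p_{o\oplus d_0}(\sigma^0)\oplus p_{o\oplus d_1}(\sigma^1). \tag{3}$$
We have $o\oplus d_a=r^a$ exactly when $o=a\oplus w$. So $z_o$ is the word $W$ belonging to the message that moved to $x_o$. The bits $r^a$ hide $w$ from the receiver, and the pads hide the words from the mixer.

The strawman has two flaws. A corrupt mixer can alter $y_o$ and plant a seed related to an honest client's seed. A corrupt client can supply a wrong $q_{1-r}$ and ruin the other output of the switch.

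### 3.3 Stopping corrupt mixers

We protect seeds with an algebraic manipulation detection code [10]. Working in $\mathbb F_{2^\kappa}$, let
$$\mathrm{Seal}(\sigma)=(\sigma,\ \rho,\ \rho^3+\sigma\rho)$$
for a uniform $\rho$. Words of this form are *valid*. The receiver *decodes* $z_o$ to its first component if it is valid, and to zero otherwise. The result is the new seed on $x_o$.

For every $\sigma$ and every $\Delta\neq0$,
$$\Pr_\rho[\mathrm{Seal}(\sigma)\oplus\Delta\text{ is valid}]\le 2\cdot2^{-\kappa}. \tag{4}$$
Indeed, for $\Delta=(\alpha,\beta,\zeta)$, validity says that $\beta\rho^2+(\beta^2+\alpha)\rho+\beta^3+\sigma\beta+\alpha\beta+\zeta=0$. This is a nonzero polynomial in $\rho$ of degree at most two.

### 3.4 Stopping corrupt clients

Before each switch, the servers check that they agree on the pad $p_{1-r}$. The check must not depend on $r$, or a cheating receiver could learn $r$ from the outcome. We therefore commit to both pads.

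Let $G$ and $G'$ be pseudorandom generators. Write $G(\sigma)=(p_0,\omega_0,p_1,\omega_1)$, with $3\kappa$-bit pads and $\kappa$-bit strings $\omega_0,\omega_1$. Following Naor [26], define
$$\mathrm{Com}(p;\omega)=G'(\omega)+R\cdot p\quad\text{in }\mathbb F_{2^{6\kappa}}.$$
A commitment can be opened to two different pads only if $R=(G'(\omega)+G'(\omega'))/(p+p')$. At most $2^{5\kappa}$ values of $R$ have this form. So $\mathrm{Com}$ is perfectly binding except with probability $2^{-\kappa}$ over $R$.

The *digest* of $\sigma$ is $(C_0,C_1)$, where $C_b=\mathrm{Com}(p_b;\omega_b)$. A **token from $\sigma$ to $\sigma'$** is the tuple
$$(C_0,C_1,r,q_0,q_1,\omega_{1-r}),$$
where $q_0,q_1$ are given by (1) with $W=\mathrm{Seal}(\sigma')$. A token is *consistent* if $C_{1-r}=\mathrm{Com}(q_{1-r};\omega_{1-r})$, which the mixer can test alone.

### 3.5 The complete protocol

**Algorithm 1: client.** Let $\mathrm{Wrap}_{s+1}(m)=m$. Define $\mathrm{Wrap}_j(m;\sigma_j,\dots,\sigma_s)$ as follows.

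1. For each $i>j$, extend $\sigma_i$ to a chain with $D$ further uniform seeds, ending in $\sigma_i'$. Make a token from each seed of the chain to the next.
2. Pick a fresh reply key $\eta_j$.
3. Output the encryption under $\sigma_j$ of $\eta_j$, the tokens, and the *inner onion* $\mathrm{Wrap}_{j+1}(m;\sigma'_{j+1},\dots,\sigma'_s)$.

The client applies $\mathrm{Wrap}_1$ to her request and her $s$ initial seeds, and sends the result to server 1. She decrypts the response with $\eta_1,\dots,\eta_s$ in turn, and outputs $\bot$ on any failure.

**Algorithm 2: stage $j$.**

1. **Open.** The mixer receives at most one onion per wire, and aborts if there are more than $n+(j-1)\mu$. It decrypts each with its seed for that wire. If the plaintext is well formatted and all its tokens are consistent, the plaintext becomes a *packet* on that wire.
2. **Fill.** The mixer creates a packet on every empty wire. It does so by sampling a chain and tokens for each receiver. It sends the receiver the chain's first seed, which overwrites the old seed on that wire. The first $\mu$ new packets are *cover packets*, whose inner onions wrap the cover requests under the chains' last seeds. The others are *fillers* and have no inner onion.
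3. **Shuffle.** For $t=1,\dots,D$, using each packet's tokens for layer $t$:
   - *Check.* The mixer sends each receiver the digest in its token on every wire. The receiver complains about each wire where this differs from the digest of its own seed. The mixer deletes the packet on every wire with a complaint, and creates a filler there as in step 2.
   - *Switch.* The mixer announces a uniform nonzero $K\in\{0,1\}^{\log N}$. For each pair $\{x,x\oplus K\}$, it picks a uniform swap bit and runs (2) and (3) with every receiver.
4. **Release.** If a cover packet was deleted, the mixer aborts. Otherwise it passes on the inner onion of each non-filler packet, on that packet's final wire. For $j=s$, these form the output list.
5. **Reply.** For each released packet that came from step 1, the mixer takes the string returned on its final wire. If that string is missing or has the wrong length, it uses zeros. It encrypts the string under the packet's reply key and returns it on the packet's initial wire.

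## 4 Conversation Protocol

Vuvuzela's mailbox protocol can run over this mixnet, but its noisy mailbox counts leak a little in every round. This section gives a costlier protocol whose leakage is negligible. We assume that any two users who may talk share a key. In each round, a user either addresses one message to one partner or is idle.

Fix a constant $0<\gamma\le1$, and set
$$b=\lceil(2\kappa^2)^{1/\gamma}\rceil,\quad c=b\kappa^2,\quad n'=n(1+\kappa c),\quad T=2\kappa n',\quad \nu=\lceil\log_bT\rceil .$$
For large $\kappa$ we have $\nu\le\kappa$. Let $\mathbb F$ be a binary field with $c<|\mathbb F|\le2c$, and let $Q=|\mathbb F|^\nu$. Fix distinct nonzero $\alpha_1,\dots,\alpha_c\in\mathbb F$. Each user acts as $1+\kappa c$ clients of the mixnet, and submits one write and $\kappa$ reads in the same round.

**Writing.** A PRF of the pair's key, applied to the round and the direction, gives an encryption key and $\kappa$ cells in a table of size $T$. An idle user uses a fresh random key in place of the pair's key. The write request contains the cells and the encrypted message. The host stores a ciphertext in each cell named by exactly one write, and zeros elsewhere.

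**Reading.** Identify the cells with points of a grid of side $b$ in $\mathbb F^\nu$. The host extends the table to a vector-valued polynomial $P$ of degree less than $b$ in each variable, and tabulates $P$ on all of $\mathbb F^\nu$.

To read a cell $x$, a user picks a random curve $\Gamma:\mathbb F\to\mathbb F^\nu$ of degree at most $\kappa$ with $\Gamma(0)=x$. She submits the $c$ requests $(i,\Gamma(\alpha_i))$, and the host answers each with $P(\Gamma(\alpha_i))$. Since $P\circ\Gamma$ has degree less than $c$, she can interpolate $P(x)$. She reads all $\kappa$ of her partner's cells and accepts a ciphertext that decrypts correctly.

**Cover traffic.** For each $i\le c$, each server adds $cQ-1$ requests $(i,x)$ with independent uniform $x\in\mathbb F^\nu$.

## 5 Analysis

We first establish delivery and cost. We then prove privacy, treating the stages before the honest server and the honest server's own stage in turn. We finish with conversations and the converse.

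### 5.1 Delivery and cost

**Theorem 1.** *Except with probability $2^{-\kappa}$ over $R$, the following holds whenever the servers follow the protocol and the network delivers their traffic and the clients'. Whatever corrupt clients send, every participating honest client's request is output, and she receives its reply.*

*A client sends $\ell+O(s^2\kappa^2)$ bits and receives $\ell+O(s\kappa)$ bits. A server communicates $O((n+s\mu)(\ell+s^2\kappa^2))$ bits and runs in time $(n+s\mu)\,\ell\cdot\mathrm{poly}(s,\kappa)$, for a fixed polynomial.*

*Proof.* Assume $\mathrm{Com}$ is binding. After a check, the token on every wire is consistent and carries the digest of the receiver's seed. Hence its string $q_{1-r}$ equals the receiver's pad $p_{1-r}$. In (3), the other packet's contribution therefore cancels, and $z_o$ equals $q_r\oplus p_r$ for the packet that moved to $x_o$.

By induction over layers and stages, the receivers hold the intended seeds for every honestly generated packet. Such packets draw no complaints, and their onions open correctly. Stage $j$ releases at most $n+j\mu$ onions, so no server aborts. Replies retrace the same paths.

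An onion contains $\binom s2D$ tokens of $O(\kappa)$ bits each. A layer costs $O(N\kappa)$ bits and $O(N)$ generator calls per receiver. The cost bounds follow. □

### 5.2 Before the honest server

Let $L=(h-1)D$. For an honest client $u$, the chains for receiver $h$ in stages $1,\dots,h-1$ join into one chain $\sigma_{u,0},\dots,\sigma_{u,L}$. Call its tokens $T_{u,t}$ and their sealed words $W_{u,t}$, for $1\le t\le L$. The last seed is the key for layer $h$ of her onion. For an absent client, we sample such a chain too, although it is never sent. In this subsection the seeds $\sigma_{u,0}$ are independent and uniform.

We define a *shadow receiver* that imitates $h$ using only the tokens. Each wire holds either an explicit seed or a *label* $u$. Initially, each honest client's wire holds her label, and all other wires are explicit. Overwriting a wire makes it explicit. In the check of layer $t$, a wire labelled $u$ uses the digest in $T_{u,t}$.

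At a switch, the shadow receiver evaluates (3), using the token's string $q_{o\oplus d_a}$ in place of the pad for each labelled input. Call the result $\Delta_o$. Let $U_o$ be the set of labels on inputs $a$ for which $o\oplus d_a$ equals the token's bit $r$. The state of $x_o$ becomes:

- the decoding of $\Delta_o$, if $U_o$ is empty;
- the label $u$, if $U_o=\{u\}$ and $\Delta_o=0$;
- the explicit seed zero, otherwise.

Each input label belongs to exactly one of $U_0$ and $U_1$. So a label is never on two wires, which rules out replays.

**Lemma 1.** *Consider an efficient distinguisher that receives all the tokens and one key per honest client, plays servers $1,\dots,h-1$ against $h$, and is then shown $h$'s seed on every wire. It cannot distinguish the following experiments.*

*(A) The keys are $\sigma_{u,L}$, and $h$ is the real receiver.*

*(B) The keys are independent and uniform, $h$ is the shadow receiver, and a wire labelled $u$ is shown as $u$'s key.*

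*Proof.* A *fake token* has uniform $r,q_0,q_1,\omega_{1-r},C_r$, with $C_{1-r}$ set to make it consistent. We claim that, for any $t$, the first $t$ tokens of every chain can be replaced by independent fakes without detection. This holds even given the words $W_{u,t}$, all later tokens, and the keys.

To see this, replace the tokens in order. Once the tokens before $T_{u,t'}$ are fake, the seed $\sigma_{u,t'-1}$ is used only as an input to $G$, so its expansion can be made uniform. Then $\omega_r$ is used only as an input to $G'$, so $C_r$ can be made uniform. Then $p_r$ is used only in $q_r$, so $q_r$ is uniform. The token is now fake, which proves the claim.

Let (A′) be (B) with the true keys $\sigma_{u,L}$. The claim for $t=L$ shows that (A′) and (B) are indistinguishable, since fake tokens are independent of the keys.

Now compare (A) with (A′). Suppose their states agree before layer $t$, where label $u$ stands for $\sigma_{u,t-1}$. Then their complaints agree, and by (1) the real receiver computes
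$$z_o=\Delta_o\oplus\bigoplus_{u\in U_o}W_{u,t}.$$
The states still agree afterwards unless this word is valid on some wire that falls under the shadow receiver's third case. Call that event $E_t$.

In (A′), the event $E_t$ can be decided efficiently from the interaction and the words $W_{u,t}$. Its probability therefore changes negligibly when the first $t$ tokens are faked. The interaction is then independent of the values $\rho$ inside the words $W_{u,t}$.

If $U_o=\{u\}$ and $\Delta_o\ne0$, then (4) applies directly. If $U_o=\{u,v\}$, then $\Delta_o\oplus W_{v,t}$ is zero with probability at most $2^{-\kappa}$, and otherwise (4) applies to $W_{u,t}$. So with fake tokens $\Pr[E_t]\le3N2^{-\kappa}$. A union bound over $t$ completes the proof. □

### 5.3 At the honest server

In stage $h$, call a packet *known* if it was opened with an explicit seed. Call it *hidden* if it was opened on a labelled wire or is a cover packet.

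**Lemma 2.** *Suppose the hidden packets are generated honestly from their starting seeds, with randomness independent of the adversary's view so far. Then $h$'s messages in step 3 can be generated without the requests, and without the swap bits of switches that contain no known packet. The joint distribution of the execution is unchanged.*

*Proof.* We sample tokens only when they are needed. For each receiver, and each wire without a known packet, keep just the current seed. In a check, send its digest. On a complaint, replace it with a fresh seed. Neither action depends on whether the wire carries a hidden packet or a filler.

At a switch with a known packet, generate any missing token from the current seed and follow the protocol.

At any other switch, pick uniform $d_0,d_1$ and a uniform new seed for each output wire. Seal these seeds to get $z_0,z_1$, and solve (3) for $y_0,y_1$. This is the real distribution for either value of the swap bit, because $r^0,r^1$ are fresh uniform bits and the two sealed words are independent and identically distributed.

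At release, build each hidden packet's inner onion from its request and the current seeds on its final wire. □

Thus the adversary chooses its deletions knowing only the strings $K$ and the swap bits that its own packets meet. Let $V$ be everything generated up to the end of step 3, apart from the other swap bits. Let $A$ be the set of surviving hidden packets, and let $\varphi$ map each of them to its final wire.

**Lemma 3.** *For every such deletion strategy, $(V,A,\varphi)$ is within statistical distance $2^{-\kappa}$ of $(V,A,\varphi\circ\pi)$, where $\pi$ is a uniform permutation of $A$.*

*Proof.* See Appendix A. □

### 5.4 Privacy over many rounds

**Theorem 2.** *If one-way functions exist, then in the model of §2.3, Algorithms 1 and 2 emulate the ideal mix for any polynomial number of rounds.*

*Proof.* First replace each honest client's PRF with server $h$ by a random function. The honest parties' secrets are now independent across rounds. We make the following changes in one round at a time. None of them rewinds the environment.

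1. Use the shadow receiver, and encrypt layer $h$ of each honest onion under an independent key. This is undetectable by Lemma 1, because the rest of the execution can be computed from the tokens, the keys and the final seeds.
2. On a wire labelled $u$, accept only the layer-$h$ ciphertext that $u$ created, and take its plaintext directly from $u$. If $u$ is absent, accept nothing. Then replace that ciphertext by an encryption of zeros. These changes are undetectable by the integrity and secrecy of $\mathrm{Enc}$.
3. Client $u$'s reply key $\eta_h$ is now used only for one encryption by $h$ and one decryption by $u$. Treat it the same way. Server $h$ encrypts zeros, and $u$ is handed the intended plaintext exactly when that ciphertext reaches her under the outer layers.
4. The hypothesis of Lemma 2 now holds, so generate stage $h$ as in that lemma.
5. Just before release, replace $\varphi$ by $\varphi\circ\pi$. By Lemma 3, this changes the distribution by at most $2^{-\kappa}$.

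A simulator can produce the final experiment. It runs everything up to release, which needs no requests. If $h$ aborts or never reaches release, the simulator aborts the round. Otherwise all cover packets are in $A$, and it names the clients in $A$ as the set $S$.

The simulator places the list it receives on the wires $\varphi(A)$ in order, and builds the inner onions. This matches change 5, where the assignment of $A$ to these wires is a uniform bijection.

When strings come back on those wires, the simulator removes reply layers $h+1,\dots,s$ with the keys it generated. It gives the results, or $\bot$ on failure, to the ideal mix. It returns encryptions of zeros for the clients in $S$, and handles known packets honestly. Finally, it blocks every client whose ciphertext does not reach her intact. □

### 5.5 Conversations

**Lemma 4.** *Fix $I\subseteq\{1,\dots,c\}$. Consider the multiset formed by one server's cover requests and the requests $(i,\Gamma(\alpha_i))$, $i\in I$, of one read. For any two cells, the resulting distributions are within statistical distance $1/\sqrt{\kappa!}$.*

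*Proof.* Indices outside $I$ can be ignored. For $i\in I$, let $H_i(x)$ count the requests $(i,x)$. As a reference distribution, let all $cQ$ requests with each index be uniform. Under it, the variables $\xi_i(x)=H_i(x)/c-1$ have mean zero and variance at most $1/c$, and are independent for different $i$.

By the multinomial formula, the density of the true distribution relative to the reference is
$$\mathbb E_\Gamma\prod_{i\in I}\frac{H_i(\Gamma(\alpha_i))}{c}=\sum_{J\subseteq I}\mathbb E_\Gamma\prod_{i\in J}\xi_i(\Gamma(\alpha_i)).$$
Any $\kappa$ of the points $\Gamma(\alpha_i)$ are independent and uniform. So the terms with $|J|\le\kappa$ do not depend on the cell.

For fixed $\Gamma$, the products for different $J$ are orthogonal. The sum of those with $|J|>\kappa$ therefore has squared $L^2$ norm at most
$$\sum_{k>\kappa}\binom ck c^{-k}\le\sum_{k>\kappa}\frac1{k!}\le\frac1{\kappa!}.$$
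Averaging over $\Gamma$ preserves this bound. The two densities thus differ by at most $2/\sqrt{\kappa!}$ in $L^1$. □

To state privacy, let the adversary choose, in each round, which honest users are online and two assignments of actions to them. The assignments must agree on every action addressed to a corrupt user. A secret bit, fixed for the whole execution, selects the assignment that is used. The adversary is not shown honest users' outputs.

**Theorem 3.** *Assume one-way functions, the model of §2.3, and pairwise keys between partners. In the protocol of §4, an efficient adversary has negligible advantage in guessing the secret bit over any polynomial number of rounds. If the servers, host and network are honest, then honest users who address each other receive each other's messages, except with negligible probability. For $\ell$-bit messages, each round takes time $\ell\cdot\mathrm{poly}(s,\kappa^{1/\gamma})$ per user and $n^{1+\gamma}\ell\cdot\mathrm{poly}(s,\kappa^{1/\gamma})$ per server.*

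*Proof.* By Theorem 2, we may use the ideal mix. There, $S$ is chosen independently of the round's curves and cover requests. Fix the keys, the history, $S$, and all honest users' requests except those of one read. By Lemma 4, we can redirect that read to a fixed cell. Doing so for every honest read in every round changes the adversary's view negligibly.

The view now depends on the secret bit only through the writes of users who are idle or have honest partners. By the security of the PRF and of $\mathrm{Enc}$, each such write can be replaced by uniform cells and an encryption of zeros under a fresh key. The view is then independent of the bit.

For delivery, Theorem 1 shows that all honest requests are answered. The other writes name at most $\kappa n'=T/2$ cells, and are chosen without knowledge of an honest pair's pseudorandom cells. They cover all $\kappa$ cells of a given write with probability at most $2^{-\kappa}$ plus a negligible term.

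For cost, $|\mathbb F|\le2b\kappa^2\le b^{1+\gamma}$, so $Q\le(bT)^{1+\gamma}$. Also $\mu\le c^2Q$. The host tabulates $P$ one variable at a time, in time $Q\ell\cdot\mathrm{poly}(c)$. Theorem 1 gives the rest. □

### 5.6 One-way functions are necessary

For the converse we allow a much wider class of protocols. Parties have private coins and private pairwise channels, and may interact for any number of rounds. Keys and public parameters are modelled as messages from the party that chose them. Each client has an $\ell$-bit input. At the end, a server publishes a list of at most $2^{\ell/2}$ strings. The protocol *fails* if the list omits an input.

Call the protocol *$(\varepsilon,\delta)$-private* if the following holds for every passive coalition of at most $\lceil s/2\rceil$ servers and $n/2$ clients. Suppose two input vectors differ by swapping the inputs of two clients outside the coalition. Then, for any test of the coalition's view and the published list, the two acceptance probabilities $p,p'$ satisfy $p\le e^\varepsilon p'+\delta$.

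**Theorem 4.** *Fix constants $\varepsilon,\delta\ge0$ with $(1+e^\varepsilon)\delta\le1/2$. Let $n$ be sufficiently large and $\ell\ge2\log n$. Suppose a protocol fails with probability at most $e^{-2\varepsilon}/16$ on every input. Suppose also that some client sends at most $e^{-2\varepsilon}n\ell/800$ bits, in messages whose times, lengths and destinations are fixed in advance. Then:*

*(a) the protocol is not $(\varepsilon,\delta)$-private against unbounded tests;*

*(b) if it runs in polynomial time and is $(\varepsilon,\delta)$-private against efficient tests for all large $\kappa$, then one-way functions exist.*

*Proof.* See Appendix B. □

The client may *receive* any amount of data, so long one-time pads from the servers do not help. As an example of the combined results, take constant $s$, $\ell=\kappa$ and $n=\kappa^3$. Efficient private mixing with $o(n\ell)$ upload on a fixed schedule then exists if and only if one-way functions do.

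## 6 Discussion and Limitations

**Constants.** With $\kappa=128$ and $N=2^{22}$, our parameters give about 2,100 layers and 650 KB of tokens per client for each pair of servers. Each layer also needs a round trip between servers. At these sizes, Diffie-Hellman onions are far more compact.

**Key distribution.** We assume that the shared keys already exist. We do not address dialing a stranger, for which Vuvuzela uses the recipient's public key.

**Denial of service.** A corrupt server can drop clients or stop a round, and we do not identify the culprit. As in Vuvuzela, the adversary sees who is online.

**Reactions to failures.** Theorem 3 protects the protocol's traffic. It does not cover what a user reveals by telling a corrupt party whether a message arrived.

**Scope of the converse.** Theorem 4 concerns mixing. It does not apply to messaging systems that never reveal a list of requests.

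## 7 Related Work

**Mixnets and private messaging.** Chaum's mixnet [6] underlies Vuvuzela [27] and Karaoke [23], which provide differential privacy, and XRD [22], which provides cryptographic privacy. Riffle [21] uses symmetric encryption for data after a public-key shuffle of keys. Our mixnet also shuffles keys, but does so without public-key tools. Myco [20] achieves $O(n\log^2n)$ work in a two-server model.

**Symmetric-key anonymity.** Riposte [9] and its successors, most recently Pepper [24], compress DC-net messages with distributed point functions. Their servers still process the whole table for each client. Rabbit-Mix [8] assumes an honest majority of servers. Clarion [12] is the closest comparison. It gives a symmetric-key shuffle for three servers of which one may be malicious. Its version for all but one malicious server needs a preprocessing phase that relies on public-key techniques.

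**Oblivious shuffling.** Switching networks driven by oblivious transfer appear in Mohassel and Sadeghian [25]. Chase, Ghosh and Poburinnaya [5] shuffle with pseudorandom vectors that the permuter knows in all but one position, and our strawman switch adapts the two-wire case. Precomputed transfers, and obtaining them from third parties, are due to Beaver [2, 3]. In our setting almost all the suppliers may be malicious. A switch's output is also the seed for the next switch, so the receiver never needs to know whose randomness it is using.

**Mixing analysis.** Our network is the swap-or-not shuffle of Hoang, Morris and Rogaway [15], who analyze one card conditioned on the others. Deletions destroy the uniformity of a single card's position. We instead track the antisymmetric part of the distribution of two cards.

**Retrieval over anonymous channels.** Ishai, Kushilevitz, Ostrovsky and Sahai [19] proposed hiding the points of a curve among anonymous noise, under a computational assumption. Section 4 uses their query structure with enough noise for a statistical bound. Ishai, Kelkar, Lee and Ma [18] obtain statistical retrieval over a shuffle with inverse-polynomial error.

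**Lower bounds.** Damgård, Larsen and Nielsen [11] prove communication bounds for statistically secure computation of other functions. Our converse combines the cut-and-paste property of transcripts [1] with distributional inversion [16].

## 8 Conclusion

Linear-cost mixing with one honest server does not require public-key cryptography. Given shared keys, one-way functions suffice for any number of servers, even under active attack, and they also support conversations with no privacy budget. Without one-way functions, a client on a fixed schedule must upload a constant fraction of the length of all the messages combined.

## A Proof of Lemma 3

Fix the state at the start of step 3, and fix two hidden packets $u\ne v$. Call a wire *free* if it carries no non-filler packet other than $u$ or $v$. There are at most $N/2$ non-filler packets at the start, so the number $f$ of free wires is always at least $N/2+2$.

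Let the *history* consist of the view so far and the swap bits of all switches with a non-free wire. The history determines the deletions and the paths of all non-filler packets except $u$ and $v$. It evolves without reference to the remaining swap bits, so those bits are independent and uniform given the history.

Let $p(x,y)$ be the probability, given the history, that $u$ and $v$ both survive so far and are on wires $x$ and $y$. Put
$$\psi(x,y)=p(x,y)-p(y,x).$$
This function is supported on pairs of distinct free wires. Initially $\|\psi\|_2^2=2$.

**Deletions.** Deleting a set of wires sets $\psi(x,y)$ to zero whenever $x$ or $y$ is in the set. This cannot increase $\|\psi\|_2$.

**Switches.** Given $K$, let $g$ swap each pair $\{x,x\oplus K\}$ of two free wires independently with probability $1/2$. The layer replaces $\psi$ by $\Pi\psi(x,y)=\mathbb E_g\,\psi(gx,gy)$, and then relabels wires according to the revealed swap bits. Since $g$ is uniform in a group, $\Pi$ is an orthogonal projection. Hence
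$$\|\psi\|_2^2-\|\Pi\psi\|_2^2=\tfrac12\,\mathbb E_g\sum_{x,y}\big(\psi(x,y)-\psi(gx,gy)\big)^2 .$$

For distinct free wires $x,x',y$, the probability over $K$ and $g$ that $(gx,gy)=(x',y)$ is at least $1/(4N)$. Moves of the second coordinate alone satisfy the same bound, and by antisymmetry they give the same sum. Let $\chi(y)=\sum_x\psi(x,y)$. With all sums over free wires, the expected decrease in $\|\psi\|_2^2$ is at least
$$\frac1{4N}\sum_y\sum_{x,x'\ne y}\big(\psi(x,y)-\psi(x',y)\big)^2=\frac{2(f-1)\|\psi\|_2^2-2\|\chi\|_2^2}{4N}.$$

Antisymmetry and the Cauchy–Schwarz inequality give
$$\|\chi\|_2^2=\tfrac12\sum_{x,y}\psi(x,y)\big(\chi(y)-\chi(x)\big)\le\tfrac12\|\psi\|_2\sqrt{2f}\,\|\chi\|_2 .$$
So $2\|\chi\|_2^2\le f\|\psi\|_2^2$, and the expected decrease is at least
$$\frac{f-2}{4N}\|\psi\|_2^2\ge\frac18\|\psi\|_2^2.$$

After $D$ layers, $\mathbb E\|\psi\|_2^2\le2(7/8)^D$. Therefore
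$$\mathbb E\|\psi\|_1\le\sqrt2\,N(7/8)^{D/2}.$$

**From pairs to permutations.** For a set $A_0$ of hidden packets, let $P_{A_0}$ be the distribution of $(V,\varphi)$ restricted to the event $A=A_0$, without normalizing. Permutations of $A_0$ act on such measures as $L^1$ isometries. The bound above gives
$$\sum_{A_0\ni u,v}\big\|(u\,v)P_{A_0}-P_{A_0}\big\|_1\le\sqrt2\,N(7/8)^{D/2}.$$

Every permutation $\pi$ of $A_0$ is a product of distinct transpositions. So $\|\pi P_{A_0}-P_{A_0}\|_1$ is at most the sum of $\|(u\,v)P_{A_0}-P_{A_0}\|_1$ over all pairs in $A_0$.

Average over $\pi$ and sum over $A_0$. There are at most $N^2/8$ pairs of hidden packets, so the total distance is at most $N^3(7/8)^{D/2}$. This is at most $2^{-\kappa}$, because $(7/8)^{11/2}<1/2$. □

## B Proof of Theorem 4

Call the client Alice, and let $B$ be the number of bits she sends. Put $\theta=e^{-2\varepsilon}/4$ and $k=\lfloor(n-1)/2\rfloor\ge n/3$. Then $B\le\theta k\ell/64$.

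Split the other parties into a left and a right camp. Each camp gets at most $\lceil s/2\rceil$ servers, and $k$ clients numbered $1,\dots,k$. A leftover client joins the left camp with input zero. Let $\tau$ be the transcript between the camps, including the published list.

Draw independent uniform $\ell$-bit strings $M=(m_1,\dots,m_k)$ and a uniform $Z\in\{0,1\}^k$. If $Z_t=0$, left client $t$ has input $m_t$ and right client $t$ has input zero. If $Z_t=1$, the reverse holds. Alice has input zero.

**Privacy makes $Z$ hard to guess.** Changing $Z_t$ from 0 to 1 takes two swaps. The first swaps left client $t$ with Alice, and both are outside the right camp. The second swaps Alice with right client $t$, and both are outside the left camp. Each camp sees $\tau$.

Fix $M$ and the other bits of $Z$. The error probabilities $\beta_0,\beta_1$ of any guess of $Z_t$ from $(M,\tau)$ then satisfy
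$$1-\beta_0\le e^{2\varepsilon}\beta_1+(1+e^\varepsilon)\delta.$$
So $(\beta_0+\beta_1)/2\ge\theta$. Every guess $Z'$ computed from $(M,\tau)$ therefore has expected Hamming distance
$$\mathbb E\,\mathrm{dist}(Z,Z')\ge\theta k. \tag{5}$$
Under computational privacy, this holds for every efficient guess.

**A short upload makes $Z$ easy to guess.** Sample $Z'$ from the conditional distribution of $Z$ given $(M,\tau)$. Let $\mathcal C$ be the event that the list in $\tau$ contains every $m_t$. Call $z,z'$ *far* if $\mathrm{dist}(z,z')\ge\theta k/4$.

Write $P_z(\tau)$ for the probability of $\tau$ given $M$ and $Z=z$. Since $\sum_wP_w\ge\sqrt{P_zP_{z'}}$,
$$\Pr[\mathcal C,\ Z,Z'\text{ far}]=2^{-k}\sum_{z,z'\text{ far}}\mathbb E_M\sum_{\tau:\,\mathcal C}\frac{P_zP_{z'}}{\sum_wP_w}\le2^{-k}\sum_{z,z'\text{ far}}\mathbb E_M\sum_{\tau:\,\mathcal C}\sqrt{P_zP_{z'}} .$$

Now replace Alice by a party that sends uniformly random bits. We may assume that the other parties' behavior, including the bound on the list's length, is defined on all messages. Let $Q_{z,z'}(\tau)$ be the probability of $\tau$ in this execution, when the left inputs follow $z$ and the right inputs follow $z'$.

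For every setting of the original parties' coins, the random bits match Alice's with probability $2^{-B}$. So $P_z\le2^BQ_{z,z}$.

The random bits can be regarded as private coins of the camp that receives them. The modified execution is then a two-party protocol, and $Q_{z,z'}(\tau)$ is a product of one factor for each camp's inputs. It follows that $Q_{z,z}Q_{z',z'}=Q_{z,z'}Q_{z',z}$. By the Cauchy–Schwarz inequality,
$$\mathbb E_M\sum_{\tau:\,\mathcal C}\sqrt{P_zP_{z'}}\le2^B\sqrt{\mathbb E_MQ_{z,z'}(\mathcal C)\cdot\mathbb E_MQ_{z',z}(\mathcal C)} .$$

If $z_t\neq z'_t$, then in one of these two crossed executions nobody holds $m_t$. So for far $z,z'$, one of them has at least $\theta k/8$ strings that nobody holds. These strings are independent of the list and of each other, and each lands in the list with probability at most $2^{-\ell/2}$. The square root is therefore at most $2^{-\theta k\ell/32}$.

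Summing over at most $4^k$ pairs gives
$$\Pr[\mathcal C,\ Z,Z'\text{ far}]\le2^{k+B-\theta k\ell/32}\le2^{k-\theta k\ell/64}\le\theta/4$$
for large $n$, because $\ell\ge2\log n$.

The event $\mathcal C$ fails with probability at most $\theta/4$. Hence $\mathbb E\,\mathrm{dist}(Z,Z')\le3\theta k/4$. This contradicts (5) and proves (a).

**The computational case.** We use the theorem of Impagliazzo and Luby [16]. If one-way functions do not exist, then for every polynomial-time function $F$ and every inverse-polynomial error there is an efficient algorithm $\mathcal I$ with the following property. For uniform $x$ and infinitely many $\kappa$, the pairs $(x,F(x))$ and $(\mathcal I(F(x)),F(x))$ are within that error in statistical distance.

Apply this with error $\theta/8$ to $F(M,Z,\text{coins})=(M,\tau)$. For infinitely many $\kappa$, it gives an efficient guess with expected distance at most $7\theta k/8$. This contradicts (5) and proves (b). □
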